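# ADAPTIVE IMPORTANCE SAMPLING GAINS ONLY LOGARITHMIC FACTORS IN WORST-CASE UNIFORM ERROR FOR INTEGRALS LINEAR IN A BOUNDED OUTPUT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how much adaptive sampling can reduce the uniform error in approximating a parametric integral. The integrand is an unknown bounded simulation output times a known kernel, which is $L_1$-continuous in a parameter from a compact set. Error means expected sup-norm error in the worst case over the output. For every such kernel and every class of sampling densities, a sample average approximation with modified weights and independent samples from one fixed mixture matches every adaptive procedure with the same budget $N$, up to a factor $O(\log^{7/2}N)$. For unrestricted sampling we find the sharp trade-off: if the nonadaptive method receives $KN$ samples, with $\log^6N\le K\le N$, the largest possible ratio of errors has order $\log N/\log K$. All constants are universal. We prove that the mixture and the weights exist, but do not bound the cost of computing them.

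## 1 INTRODUCTION

Many simulation problems call for an approximation, valid simultaneously for all decisions $x$ in a compact set $\mathscr X$, of

$$g_L(x)=\int_\Xi k_x(\xi)L(\xi)\,\mathrm d\xi. \tag{1}$$

The kernel $k_x$ is known. The function $L$ is the output of an expensive simulation, and we know only that $|L|\le1$. A known bound on $|L(\xi)|$ that varies with $\xi$ can be absorbed into the kernel. If $k_x$ is a probability density, then $g_L(x)$ is the expected output under decision $x$.

Feng et al. (2018) studied sample average approximations (SAAs) that take the form $N^{-1}\sum_{i=1}^N k_x(\xi_i)L(\xi_i)/\phi_i(\xi_i)$ in this setting. The density $\phi_i$ of $\xi_i$ may depend on earlier samples. They gave conditions for uniform convergence and set aside the choice of the densities. This leaves open how much adaptation is worth when the whole function $g_L$ is wanted. An adaptive method might discover cheaply which part of $g_L$ is hard to estimate and spend its budget there.

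We compare all adaptive procedures, with arbitrary nonlinear estimators, to the SAA

$$\widehat g_n(x)=\frac1n\sum_{i=1}^n w_x(\xi_i)L(\xi_i). \tag{2}$$

Here the $\xi_i$ are independent draws from a fixed mixture $\phi$ of the densities available to the adaptive procedure. The weights $w_x$, which replace the likelihood ratios $k_x/\phi$, are also fixed in advance. Let $e_n^{\rm saa}$ and $e_N^{\rm ad}$ be the smallest worst-case uniform errors of (2) and of adaptive procedures. Assuming that $x\mapsto k_x$ is continuous in $L_1$, we prove

$$e_N^{\rm saa}\le C\log^{7/2}N\cdot e_N^{\rm ad}$$

for every class of sampling densities. When sampling is unrestricted and $\log^6N\le K\le N$, we prove

$$e_{KN}^{\rm saa}\le C\,\frac{\log N}{\log K}\,e_N^{\rm ad}.$$

The second factor is optimal, even if (2) is replaced by an arbitrary nonadaptive procedure. Thus adaptation never improves a polynomial rate of the worst-case error. It can nevertheless give an unbounded gain that no polylogarithmic increase of the budget removes.

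Section 2 states the results and reduces the upper bound to a finite problem. Section 3 contains the main argument: if every mixture had difficult instances, many of them could be superposed into one bounded output, and the adaptive procedure could not concentrate on them all. Section 4 constructs the weights, and Section 5 proves the lower bound. Section 6 treats the normal smoothing and regression problems that motivated Feng et al. (2018).

### 1.1 Importance Sampling and the Power of Adaptation

Adaptive multiple importance sampling was introduced by Cornuet et al. (2012), and Marin et al. (2019) proved consistency of a modified scheme. Delyon and Portier (2018) showed that adaptive importance sampling attains an oracle variance for a fixed integrand. Zhang and Li (2024) added exponential bounds and asymptotics of the optimal value to the results of Feng et al. (2018). The choice of one density for many integrals was studied by Rubinstein and Shapiro (1993) and, with variance criteria for finitely many integrals, by Beh and Morio (2026). These works analyze particular estimators rather than the best possible adaptive procedure.

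That comparison belongs to information-based complexity. For deterministic algorithms and linear problems, adaptation gains at most a factor of two (Gal and Micchelli 1980). Novak (1996) asked about randomized algorithms. Heinrich (2024) showed that the gain can then be a power of $N$. His examples are discrete parametric integrals with $L$ in the unit ball of $L_p$, $2<p<\infty$, so our pointwise bound cannot be replaced by such a moment bound. Krieg et al. (2024) bound the gain by powers of $N$ when arbitrary linear measurements are allowed, and they leave the general case of function values open. For bounded inputs, optimal rates are known for specific kernels (Heinrich and Sindambiwe 1999; Heinrich 2024). We know of no earlier polylogarithmic bound that holds for all kernels.

Three ingredients of our proofs have precedents. Lemma 4 adapts the convexity arguments used for duality of metric entropy (Bourgain et al. 1989; Artstein et al. 2004; Hu et al. 2022). Truncation along a chain of approximations is classical (Ossiander 1987). Estimating norms first, to decide where to sample, is the mechanism of Heinrich (2024). Maiti et al. (2026) also use it to obtain a polynomial gain in finding a good arm of a linear bandit.

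## 2 UNIFORM ERROR BOUNDS

Let $\Xi\subseteq\mathbb R^d$ be a Borel set of positive measure. Logarithms are natural, and $C,c$ denote positive universal constants that may change from line to line.

**Assumption 1** $\mathscr X$ is a compact metric space, and $x\mapsto k_x$ is a continuous map from $\mathscr X$ to $L_1(\Xi)$.

**Assumption 2** $\Phi$ is either a non-empty set of probability densities on $\Xi$ or the set of all probability measures on $\Xi$. In the second case we call sampling *unrestricted*.

An *adaptive procedure* with $N$ samples starts from a random seed. At step $i$ it selects $\phi_i\in\Phi$ using the seed and all earlier data, draws $\xi_i$ from $\phi_i$, and observes $L(\xi_i)$. After $N$ steps it returns a function $\widehat g$. All selections, outputs and losses are assumed measurable. The error of the procedure is

$$\sup_L\ \mathrm E\|\widehat g-g_L\|_\infty,$$

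where $L$ ranges over the Borel functions from $\Xi$ to $[-1,1]$. A procedure is *nonadaptive* if its selections do not use the observed values of $L$. Let $e_N^{\rm ad}$ and $e_N^{\rm non}$ be the infima of the error over these two classes.

In (2), we require the density $\phi$ to be a finite mixture of members of $\Phi$, and $\{w_x:x\in\mathscr X\}$ to be a finite set of bounded Borel functions. Let $e_n^{\rm saa}$ be the infimum of the error over such pairs $(\phi,w)$. Over the same pairs, with independent uniform signs $\zeta_i$, define the design criterion

$$\Delta_n=\inf_{\phi,w}\left\{\sup_x\|k_x-w_x\phi\|_1+2\,\mathrm E\sup_x\Big|\frac1n\sum_{i=1}^n\zeta_iw_x(\xi_i)\Big|\right\}. \tag{3}$$

The first term bounds the bias of (2). The second bounds its expected uniform deviation from its mean, by symmetrization and the contraction principle (Ledoux and Talagrand 1991). Hence

$$e_n^{\rm ad}\le e_n^{\rm non}\le e_n^{\rm saa}\le\Delta_n.$$

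**Theorem 1** Suppose Assumptions 1 and 2 hold. Let $n\ge1$, $2\le Q\le N$, and $\lambda=\log N/\log Q$. Then

$$\Delta_n\le C\lambda^2\Big(1+(Q\log N)^{3/2}\sqrt{N/n}\Big)\,e_N^{\rm ad}. \tag{4}$$

If sampling is unrestricted, then

$$\Delta_n\le C\lambda\Big(1+Q\log N\sqrt{N/n}\Big)\,e_N^{\rm ad}. \tag{5}$$

**Theorem 2** Let $N\ge8$ and $K$ be integers with $\log N\le K\le N$. There is a finite family of probability densities $k_x$ on an interval for which, under unrestricted sampling,

$$e_N^{\rm ad}\le C\,\frac{\log K}{\log N}\qquad\text{and}\qquad e_{KN}^{\rm non}\ge\frac12.$$

**Corollary 1** Suppose Assumptions 1 and 2 hold, and let $N\ge8$.

(i) We have $e_N^{\rm ad}\le e_N^{\rm saa}\le\Delta_N\le C\log^{7/2}N\cdot e_N^{\rm ad}$. For unrestricted sampling the exponent $7/2$ can be replaced by $2$.

(ii) Let $K$ be an integer with $\log^6N\le K\le N$. Then $e_{KN}^{\rm saa}\le C(\log N/\log K)^2e_N^{\rm ad}$.

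(iii) For such $K$, the smallest $\Gamma$ for which $e_{KN}^{\rm saa}\le\Gamma e_N^{\rm ad}$ holds for all kernels under unrestricted sampling satisfies

$$c\,\frac{\log N}{\log K}\le\Gamma\le C\,\frac{\log N}{\log K}.$$

The same is true with $e_{KN}^{\rm non}$ in place of $e_{KN}^{\rm saa}$.

*Proof.* For (i), take $Q=2$ and $n=N$ in Theorem 1. For the other upper bounds, take $Q=K^{1/6}$ and $n=KN$, so that $Q\log N\le K^{1/3}$. The lower bound follows from Theorem 2. □

Part (i) determines the adaptive minimax error, up to logarithms, by a criterion that involves neither $L$ nor any sampling policy. The bounds also pass to optimization. If (2) has error $\varepsilon$, its optimal value has expected absolute error at most $\varepsilon$, and its minimizer has expected optimality gap at most $2\varepsilon$.

We derive Theorem 1 from a statement about *finite problems*. A finite problem consists of a finite set $T\subset\mathbb R^D$ and a finite set $\Psi$ of probability vectors on $\{1,\dots,D\}$. The unknown is $u\in[-1,1]^D$. At step $i$ a procedure selects $p\in\Psi$, draws $j_i$ from $p$, and observes $j_i$ and a fresh random sign with mean $u_{j_i}$. It has error at most $\varepsilon$ if its output satisfies

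$$\mathrm E_u\max_{t\in T}|\widehat g_t-\langle t,u\rangle|\le\varepsilon\qquad\text{for all }u\in[-1,1]^D.$$

Products, absolute values and inequalities of vectors are understood coordinatewise.

**Proposition 1** Let $n,N,Q$ be as in Theorem 1. Suppose a finite problem has an adaptive procedure with $N$ samples and error at most $\varepsilon$, where $\varepsilon>0$. Then there are $q\in\operatorname{conv}\Psi$ and vectors $w_t\in\mathbb R^D$, $t\in T$, such that for independent draws $j_i$ from $q$,

$$\max_t\|t-qw_t\|_1+2\,\mathrm E\max_t\Big|\frac1n\sum_{i=1}^n\zeta_iw_t(j_i)\Big|\le\Gamma\varepsilon.$$

Here $\Gamma$ is the factor multiplying $e_N^{\rm ad}$ in (5) if $\Psi$ is the set of point masses, and the factor in (4) otherwise. The entries of the $w_t$ are bounded in absolute value by a number $W$ that depends only on $\varepsilon,n,N,Q$.

*Proof of Theorem 1, given Proposition 1.* Let $\varepsilon>\varepsilon'>e_N^{\rm ad}$, and take a procedure with error at most $\varepsilon'$. Truncating its output at $b=\max_x\|k_x\|_1$ does not increase the error and bounds the loss by $2b$. Fix $\tau>0$ and a finite $\mathscr X_0\subseteq\mathscr X$ whose kernels form a $\tau$-net in $L_1$. For now we measure the loss only on $\mathscr X_0$.

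*Random answers.* Suppose each new point $\xi$ is answered by an independent sign with mean $L(\xi)$, and the procedure reuses the old answer at a repeated point. We claim that its error is still at most $\varepsilon'$.

Attach independent uniform variables on $[-1,1]$ to the dyadic cubes of side $2^{-m}$. Let $L_m(\xi)=1$ if $L(\xi)$ exceeds the variable of the cube containing $\xi$, and $L_m(\xi)=-1$ otherwise. Then $g_{L_m}(x)$ has mean $g_L(x)$. Its variance is at most $\sum_I(\int_{I\cap\Xi}|k_x|)^2$, summed over the cubes, which tends to zero.

Reveal each cube's variable when the cube is first visited. This couples the run on $L_m$ with the run on independent signs so that they agree unless two distinct points of the latter run share a cube. That event has probability tending to zero. The loss is bounded, so the claim follows as $m\to\infty$.

*Finitely many densities.* Suppose $\Phi$ consists of densities, and choose an $L_1$-dense sequence in it. Replace each $\phi_i$ by the first member of the sequence within distance $\tau'$. This changes the law of the run by at most $N\tau'$ in total variation.

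With random signs as answers, the law of the run under any $L$ is at most $2^N$ times its law under $L=0$. Hence there is an index that is exceeded with probability at most $\tau'$, uniformly in $L$. Replace all members beyond that index by the first member. For small $\tau'$, the new procedure uses finitely many densities and has error at most $\varepsilon$.

*Finitely many cells.* Fix a positive density $\mu$ on $\Xi$. For a partition into cells $\Xi_1,\dots,\Xi_D$ of positive measure, let $\mu_j$ be the conditional density of $\mu$ on $\Xi_j$. Choose the partition so that

$$\Big\|f-\sum_j\mu_j\int_{\Xi_j}f\Big\|_1\le\tau$$

for $f=k_x$, $x\in\mathscr X_0$, and for the finitely many densities just selected, if any. This is possible by approximating each $f/\mu$ by simple functions.

Let $T$ consist of the vectors $t_x=(\int_{\Xi_j}k_x)_j$, $x\in\mathscr X_0$. Restricting to outputs that are constant on cells gives a procedure for a finite problem with error at most $\varepsilon$. For a class of densities, $\Psi$ consists of their vectors of cell probabilities, and the procedure simulates $\xi_i$ given its cell. For unrestricted sampling, $\Psi$ is the set of point masses, and the procedure draws $\xi_i$ itself and then selects its cell.

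Apply Proposition 1. Let $\phi$ be the mixture of the selected densities that corresponds to $q$, or $\phi=\sum_jq_j\mu_j$ in the unrestricted case. For $x\in\mathscr X$, choose $x'\in\mathscr X_0$ with $\|k_x-k_{x'}\|_1\le\tau$, and set $w_x=w_{t_{x'}}(j)$ on $\Xi_j$. The cell probabilities of $\phi$ are $q$, and

$$\|k_x-w_x\phi\|_1\le\|t_{x'}-qw_{t_{x'}}\|_1+(2+W)\tau.$$

Therefore $\Delta_n\le\Gamma\varepsilon+(2+W)\tau$. Let $\tau\downarrow0$ and then $\varepsilon\downarrow e_N^{\rm ad}$. □

## 3 A FIXED MIXTURE FROM AN ADAPTIVE PROCEDURE

Throughout Sections 3 and 4, fix a finite problem and a procedure as in Proposition 1. Write $\|u\|_T=\max_{t\in T}|\langle t,u\rangle|$, and let $\mathrm P_u$ be the law of the run, including the seed.

The Kullback–Leibler divergence between signs with means $a$ and $b$ is at most their $\chi^2$ divergence, $(a-b)^2/(1-b^2)$. For $|u|,|u'|\le1/2$, the chain rule therefore gives

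$$\mathrm{KL}(\mathrm P_u\,\|\,\mathrm P_{u'})\le2\,\mathrm E_u\sum_{i=1}^N(u_{j_i}-u'_{j_i})^2. \tag{6}$$

See Cover and Thomas (2006) for the standard information inequalities used here. Let $q^0$ be the expected empirical distribution of $j_1,\dots,j_N$ under $\mathrm P_0$.

**Lemma 1** If $|v|\le1$ and $v$ is supported on a set $Z$ with $q^0(Z)\le1/(4N)$, then $\|v\|_T\le16\varepsilon$.

*Proof.* By (6), $\mathrm{KL}(\mathrm P_0\|\mathrm P_{v/2})\le1/8$. By Pinsker's inequality, the total variation distance is at most $1/4$. Markov's inequality now shows that under $\mathrm P_0$ the events

$$\max_t|\widehat g_t|\le4\varepsilon\qquad\text{and}\qquad\max_t|\widehat g_t-\langle t,v/2\rangle|\le4\varepsilon$$

have probabilities at least $3/4$ and $1/2$. They intersect, so $\|v/2\|_T\le8\varepsilon$. □

We next combine many vectors into one admissible unknown. For a finite multiset $\Pi$ of vectors in $[-1,1]^D$, put $S=\sum_{y\in\Pi}y$ and $V=\sum_{y\in\Pi}y^2$. Define, coordinatewise,

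$$\Lambda(\Pi)=\tfrac14\operatorname{clip}(S)\,\chi(V).$$

Here $\operatorname{clip}$ is the projection onto $[-2,2]$. The function $\chi$ equals $1$ on $[0,2]$, equals $0$ on $[4,\infty)$, and is linear in between. Thus $|\Lambda(\Pi)|\le1/2$. We write $\Pi+y$ and $\Pi-y$ for inserting and deleting one copy of $y$.

**Lemma 2** For $y\in[-1,1]^D$, the difference $\Lambda(\Pi+y)-\Lambda(\Pi)$ is at most $|y|/2$ in absolute value. It equals $y/4$ at every coordinate where $|S|\le1$ and $V\le1$. Moreover, at every coordinate,

$$\sum_{y\in\Pi}\big(\Lambda(\Pi)-\Lambda(\Pi-y)\big)^2\le\tfrac54. \tag{7}$$

*Proof.* The Lipschitz constants of $\operatorname{clip}$ and $\chi$ bound the difference by $(|y|+y^2)/4\le|y|/2$. Where $|S|\le1$ and $V\le1$, neither cutoff is active before or after the insertion. Where $V\le5$, the sum in (7) is at most $V/4$. Where $V>5$, all of its terms vanish. □

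Set $R=\lceil288\log(80N)\rceil$ and $J=\lceil C_0\lambda\rceil$. Let $(\kappa,\beta)=(1,1)$ if $\Psi$ is the set of point masses, and $(\kappa,\beta)=(J,Q)$ otherwise. Define

$$M=400R\kappa\beta N,\qquad\delta=256\kappa\varepsilon. \tag{8}$$

Since $Q^J\ge N^{C_0}$ and $M\le CC_0N^4$, we can fix the universal constant $C_0\ge1$ so that $Q^J\ge2M$.

Call $u,u'\in[-1,1]^D$ *confusable* if $\|u-u'+a\|_T\le\delta$ for some vector $a$ with $|a|\le(|u|+|u'|)/4$. A *code* is a finite non-empty subset of $[-1,1]^D$ in which no two distinct elements are confusable. The term $a$ will absorb the distortion caused by superposition.

**Proposition 2** There is $q\in\operatorname{conv}\Psi$ such that every code $U$ satisfies

$$\log|U|\le\frac M{|U|}\sum_{u\in U}\langle q,u^2\rangle.$$

*Proof.* Only codes with $|U|\ge2$ matter, and we may assume that one exists. For such a code, put $f_U=(|U|\log|U|)^{-1}\sum_{u\in U}u^2$, so that $0\le f_U\le2$. Apply the minimax theorem to $\operatorname{conv}\Psi$ and the closed convex hull of these vectors. It then suffices to rule out a finite convex combination $F=\sum_U\alpha_Uf_U$ with

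$$\langle p,F\rangle\le1/M\qquad\text{for all }p\in\Psi.$$

Suppose such an $F$ exists. Define

$$O_1=\{j:F_j\le\beta/M\},\qquad O_\ell=\{j:\beta^{\ell-1}/M<F_j\le\beta^\ell/M\},\quad2\le\ell\le\kappa.$$

These sets partition the coordinates. For point masses this holds because $F\le1/M$, and otherwise because $Q^J\ge2M$. By Markov's inequality, $p(O_\ell)\le\beta^{1-\ell}$ for all $p\in\Psi$.

*An experiment that reveals little.* Fix $\ell$ and put $\tau_\ell=M/(48\beta^\ell)$. Form a random multiset $\Pi$ as follows. Independently for each code $U$ in the combination, each $u\in U$ and each sign $\zeta$, include a Poisson number of copies of $\zeta u1_{O_\ell}$, with mean

$$\frac{\tau_\ell\alpha_U}{2|U|\log|U|}.$$

Then $\mathrm ES=0$ and $\mathrm ES^2=\mathrm EV=\tau_\ell F1_{O_\ell}\le1/48$. Call a coordinate *crowded* if $|S|>1$ or $V>1$ there. Each coordinate is crowded with probability at most $1/24$.

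The *experiment at level $\ell$ on $u$* draws $\Pi$ and an independent uniform sign $\zeta$, and runs the procedure on $\Lambda(\Pi+\zeta u1_{O_\ell})$. It reports $\Pi$, $\zeta$ and the run. If $u$ is uniform on $U$, the mutual information between $u$ and the report is at most

$$h_\ell(U):=\mathrm E\,\mathrm{KL}\big(\mathrm P_{\Lambda(\Pi+\zeta u1_{O_\ell})}\,\big\|\,\mathrm P_{\Lambda(\Pi)}\big),$$

because the second law does not depend on $u$.

A Poisson variable $X$ satisfies $\mathrm E[Xf(X)]=\mathrm E[X]\,\mathrm E[f(X+1)]$. Applying this identity to each count (Mecke's formula) gives

$$\tau_\ell\sum_U\frac{\alpha_Uh_\ell(U)}{\log|U|}=\mathrm E\sum_{y\in\Pi}\mathrm{KL}\big(\mathrm P_{\Lambda(\Pi)}\,\big\|\,\mathrm P_{\Lambda(\Pi-y)}\big).$$

When (6) is applied to the terms on the right, every expectation is taken under the same law $\mathrm P_{\Lambda(\Pi)}$. We may therefore sum over $y$ inside the expectation and use (7). The differences vanish outside $O_\ell$, and the expected number of samples in $O_\ell$ is at most $N\beta^{1-\ell}$. The right side is thus at most $\frac52N\beta^{1-\ell}$, which yields

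$$\sum_U\frac{\alpha_Uh_\ell(U)}{\log|U|}\le\frac{120\beta N}M. \tag{9}$$

*Repeated experiments identify $u$.* In one experiment, put

$$v=4\zeta\big(\Lambda(\Pi+\zeta u1_{O_\ell})-\Lambda(\Pi)\big),\qquad z_t=4\zeta\big(\widehat g_t-\langle t,\Lambda(\Pi)\rangle\big).$$

The numbers $z_t$ can be computed from the report, and $\mathrm E\max_t|z_t-\langle t,v\rangle|\le4\varepsilon$. By Lemma 2, $v$ vanishes outside $O_\ell$. On $O_\ell$ it satisfies $|v-u|\le3|u|$, and $v=u$ at the coordinates that are not crowded.

Perform $R$ experiments at each level, all independent given $u$. Obtain $\bar v$ and $\bar z$ by averaging within each level and summing over the levels. By Markov's inequality, with probability at least $19/20$,

$$\max_t|\bar z_t-\langle t,\bar v\rangle|\le80\kappa\varepsilon.$$

Let $Z$ be the set of coordinates that are crowded in more than $R/12$ of the experiments at their level. By Hoeffding's inequality, each coordinate lies in $Z$ with probability at most $e^{-R/288}\le1/(80N)$. Hence $q^0(Z)\le1/(4N)$ with probability at least $19/20$. In that event, Lemma 1 gives $\|(\bar v-u)1_Z\|_T\le48\varepsilon$. Outside $Z$ we have $|\bar v-u|\le|u|/4$.

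Take $a=(\bar v-u)1_{Z^c}$. We have shown that, with probability at least $9/10$,

$$\max_t|\bar z_t-\langle t,u+a\rangle|\le\delta/2\quad\text{for some }a\text{ with }|a|\le|u|/4.$$

Two vectors that both have this property for the same $\bar z$ are confusable. So the reports identify an element of a given code $U$ with error probability at most $1/10$.

The binary entropy of $1/10$ is less than $\frac12\log2$. By Fano's inequality, the reports carry at least $\frac25\log|U|$ information about a uniform $u\in U$. By conditional independence, they carry at most $R\sum_\ell h_\ell(U)$. Divide by $\log|U|$, average with the weights $\alpha_U$, and use (9) and (8):

$$\frac25\le\frac{120R\kappa\beta N}M=\frac3{10}.$$

This is a contradiction. □

## 4 CONSTRUCTION OF THE WEIGHTS

Fix $q$ from Proposition 2. For $s>0$, define

$$B_s=\{u\in[-1,1]^D:\langle q,u^2\rangle\le s\},\qquad\|f\|_{(s)}=\max_{u\in B_s}\langle f,u\rangle.$$

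This norm is monotone in $|f|$ and equals $\|f\|_1$ when $s\ge1$. For $\alpha\ge1$ we have $B_{\alpha s}\subseteq\sqrt\alpha B_s$, and hence

$$\|f\|_{(\alpha s)}\le\sqrt\alpha\,\|f\|_{(s)}. \tag{10}$$

The proof of Proposition 1 uses two further lemmas.

**Lemma 3** Suppose $\|f\|_{(s)}\le r$ with $r>0$, and put $\nu=rq/s$. Then $\sum_j\min\{|f_j|,f_j^2/\nu_j\}\le r$, where a term is read as $|f_j|$ if $\nu_j=0$. Consequently, the vector $w=(f/q)1_{\{|f|\le\nu\}}$, set to zero where $q$ vanishes, satisfies

$$\|f-qw\|_1\le r,\qquad|w|\le r/s,\qquad\langle q,w^2\rangle\le r^2/s.$$

*Proof.* Let $u_j=\operatorname{sign}(f_j)\min\{1,|f_j|/\nu_j\}$, with $u_j=\operatorname{sign}(f_j)$ if $\nu_j=0$. The sum equals $h=\langle f,u\rangle$. Since $\nu u^2\le fu$, we have $\langle q,u^2\rangle\le sh/r$. If $h>r$, then (10) gives $h\le\sqrt{hr}<h$, which is impossible. The bounds on $w$ follow by separating the terms with $|f_j|>\nu_j$ from the others. □

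**Lemma 4** Let $r>0$, $b\ge1$ and $\nu=rq/s$. Let $E\subset\mathbb R^D$ be finite, with $\|f\|_{(s)}\le r$ and $|f|\le b\nu$ for all $f\in E$. Let $U\subseteq B_s$ be finite. Then $E$ can be partitioned into at most $(2|U|+1)^m$ classes, where $m=\lfloor4(r/\delta)^2\log(1+b)\rfloor$, such that $|\langle f-f',u\rangle|\le2\delta$ for all $u\in U$ and all $f,f'$ in the same class.

*Proof.* Discard the coordinates where $q$ vanishes. Define

$$\omega(z)=(1+|z|)\log(1+|z|)-|z|,\qquad\Omega(f)=\sum_j\nu_j\,\omega(f_j/\nu_j).$$

Then $\omega''(z)=1/(1+|z|)$ and $0\le\omega(z)\le\min\{z^2/2,\ |z|\log(1+|z|)\}$. Both hypotheses on $E$ extend to $\operatorname{conv}E$. By Lemma 3, $0\le\Omega\le r\log(1+b)$ on that set.

For $f\in\operatorname{conv}E$ and $u\in B_s$,

$$\langle\nu+|f|,u^2\rangle\le r+\langle|f|,|u|\rangle\le2r.$$

By the Cauchy–Schwarz inequality, the Hessian of $\Omega$ at $f$ satisfies, for every vector $h$,

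$$\nabla^2\Omega(f)[h,h]=\sum_j\frac{h_j^2}{\nu_j+|f_j|}\ge\frac{\langle h,u\rangle^2}{2r}.$$

For a non-empty $E'\subseteq E$, let $f_*$ minimize $\Omega$ over $\operatorname{conv}E'$. First-order optimality and Taylor's formula give

$$\Omega(f)\ge\Omega(f_*)+\frac{\langle f-f_*,u\rangle^2}{4r},\qquad f\in\operatorname{conv}E',\ u\in U. \tag{11}$$

Set aside, as a finished class, the $f\in E'$ with $|\langle f-f_*,u\rangle|\le\delta$ for all $u\in U$. Divide the rest into at most $2|U|$ sets, each contained in a half-space $\{f:\pm\langle f-f_*,u\rangle>\delta\}$. By (11), the minimum of $\Omega$ over the convex hull of each such set is at least $\Omega(f_*)+\delta^2/(4r)$.

Start with $E'=E$ and repeat this step on every unfinished non-empty set. The unfinished sets form a tree of depth at most $m$, and each produces at most one finished class. There are thus at most $\sum_{i=0}^m(2|U|)^i\le(2|U|+1)^m$ classes. □

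*Proof of Proposition 1.* By Proposition 2, every code in $B_s$ has at most $e^{Ms}$ elements. Choose a maximal code $U_s\subseteq B_s$ that contains $0$. Each $u\in B_s$ is confusable with some $u'\in U_s$, possibly itself. We can therefore write

$$u=u'-a+y,\qquad2a\in B_s,\quad\|y\|_T\le\delta,\quad|y|\le5/2.$$

Pair this with a vector $f$, maximize over $u$, and move the term $\frac12\|f\|_{(s)}$ to the left. We obtain

$$\|f\|_{(s)}\le2\max_{u\in U_s}\langle f,u\rangle+2\max\{\langle f,y\rangle:\|y\|_T\le\delta,\ |y|\le5/2\}. \tag{12}$$

*Initial truncation.* Put $s_0=1/(2M)$. Since $e^{1/2}<2$, we have $U_{s_0}=\{0\}$, and (12) gives $\|t\|_{(s_0)}\le2\delta$ for all $t\in T$. By Lemma 3, each $t$ has a truncation $t'$ with

$$\|t-t'\|_1\le2\delta,\qquad|t'|\le4\delta Mq,\qquad\|t'\|_{(s_0)}\le2\delta.$$

Let $T'$ be the set of these truncations. For $f\in T'-T'$, the last maximum in (12) is at most $2\delta+4\delta\cdot\frac52=12\delta$. Hence

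$$\|f\|_{(s)}\le2\max_{u\in U_s}\langle f,u\rangle+24\delta,\qquad f\in T'-T'. \tag{13}$$

*Nested partitions.* Put $\rho=28\delta$ and $s_\ell=Q^\ell s_0$. Let $J'$ be the first index with $s_{J'}\ge1$, so that $J'\le J$. We construct nested partitions $\mathscr A_0,\dots,\mathscr A_{J'}$ of $T'$ such that the classes of $\mathscr A_\ell$ have $\|\cdot\|_{(s_\ell)}$-diameter at most $\rho$.

Take $\mathscr A_0=\{T'\}$. Given a class of $\mathscr A_{\ell-1}$, subtract one of its elements from all of them, and apply Lemma 4 with

$$s=s_\ell,\qquad r=\sqrt Q\,\rho,\qquad b=MQ,\qquad U=U_{s_\ell}.$$

The norm condition follows from (10). The pointwise condition follows from $|f|\le8\delta Mq$ and $s_\ell<Q$. By (13), the new classes have the required diameter.

In this application $m\le CQ\log N$. Also $\log(2|U_{s_\ell}|+1)\le3Ms_\ell$, because $Ms_\ell\ge1$ for $\ell\ge1$. Summing a geometric series gives

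$$\log(2|\mathscr A_\ell|)\le Hs_{\ell-1}\quad(1\le\ell\le J'),\qquad H=CQ^2M\log N.$$

Choose a representative in every class. Let $\pi_\ell(t)$ represent the class of $t'$ in $\mathscr A_\ell$. Then

$$t=\pi_0(t)+\sum_{\ell=1}^{J'}\big(\pi_\ell(t)-\pi_{\ell-1}(t)\big)+\big(t-\pi_{J'}(t)\big). \tag{14}$$

The last term has $\|\cdot\|_1$-norm at most $2\delta+\rho$. As $t$ varies, each of the other $J'+1$ terms ranges over a set $E$ with

$$\max_{f\in E}\|f\|_{(s)}\le\rho,\qquad\log(2|E|)\le Hs.$$

Here $s=s_0$ for the first term and $s=s_{\ell-1}$ for the $\ell$th increment.

*Weights.* Put $\gamma=\max\{1,\sqrt{H/n}\}$. For each such set $E$, let $s'=\gamma^2s$ and $r=\gamma\rho$. Then $\|f\|_{(s')}\le r$ on $E$, and $\log(2|E|)\le ns'$. Let $w^f$ be the vector given by Lemma 3 for $(f,s',r)$.

With $\theta=s'/r$ we have $|\theta w^f|\le1$. Since $\cosh z\le1+z^2$ on $[-1,1]$,

$$\mathrm E\exp\big(\theta\zeta_iw^f(j_i)\big)\le1+\theta^2\langle q,(w^f)^2\rangle\le e^{s'}.$$

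Jensen's inequality, with the maximum of the exponentials bounded by their sum, gives

$$\mathrm E\max_{f\in E}\Big|\frac1n\sum_{i=1}^n\zeta_iw^f(j_i)\Big|\le\frac{\log(2|E|)+ns'}{n\theta}\le2r.$$

Define $w_t$ as the sum of $w^f$ over the first $J'+1$ terms of (14). The quantity to be bounded in Proposition 1 is then at most

$$2\delta+\rho+5(J+1)\gamma\rho\le C\lambda\kappa\gamma\varepsilon.$$

For point masses, $\kappa=1$ and $H\le CQ^2N\log^2N$. Otherwise, $\kappa\le C\lambda$ and $H\le CQ^3N\log^3N$. These give the factors in (5) and (4). Finally, $|w_t|\le(J+1)\gamma\rho/s_0$, which does not depend on $D$ or $T$. □

## 5 A PROBLEM ON WHICH ADAPTATION HELPS

We now prove Theorem 2. A decision is a path in a tree, and each edge of the path contributes a term that is costly to estimate. A nonadaptive procedure can be made to miss all the terms on one path. An adaptive procedure misses only the first large term, because few vertices lie below such a term. The auxiliary notation is independent of Sections 3 and 4.

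*Proof of Theorem 2.* Put

$$n=KN,\quad R=\lceil20\log^5N\rceil,\quad A=\lceil8KR\log^4N\rceil,\quad J=\max\Big\{1,\Big\lfloor\frac{\log N}{\log A}\Big\rfloor\Big\}.$$

Since $K\ge\log N>2$, we have $c\log N/\log K\le J\le\log N$.

*The kernel.* Take the complete $A$-ary tree of height $J$. To each vertex $v$ of depth $\ell<J$, assign its own unit interval $I_v$. Place these intervals end to end to form $\Xi$. Divide $I_v$ into $d_\ell=\lceil2n/A^\ell\rceil$ equal *blocks*.

For the $a$th edge $e$ leaving $v$, let $\chi_e$ alternate between $1$ and $-1$ on $2^a$ equal pieces of each block of $I_v$. Under the uniform distribution on any block, these $A$ functions have mean zero and are orthonormal.

A decision $x$ consists of a path $v_0,e_0,\dots,v_{J-1},e_{J-1}$ from the root to a leaf, together with functions $\sigma_\ell:I_{v_\ell}\to\{-1,1\}$ that are constant on blocks. Its kernel is the probability density

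$$k_x=\frac1J\sum_{\ell=0}^{J-1}(1+\sigma_\ell\chi_{e_\ell})1_{I_{v_\ell}}.$$

*Nonadaptive procedures.* Choose a decision $x$ uniformly at random, and let $L=\sum_\ell\sigma_\ell\chi_{e_\ell}1_{I_{v_\ell}}$. The seed and the $n$ sample points are independent of $x$. The expected number of points in $I_{v_\ell}$ is therefore at most $n/A^\ell\le d_\ell/2$. So the fraction $f_\ell$ of unvisited blocks in $I_{v_\ell}$ satisfies $\mathrm Ef_\ell\ge1/2$.

Obtain $L'$ by changing the sign of $L$ on all unvisited blocks. Given the seed and the points, $L$ and $L'$ have the same distribution. They also produce the same data. Hence

$$2\,\mathrm E\|\widehat g-g_L\|_\infty\ge\mathrm E\big[g_L(x)-g_{L'}(x)\big]=\frac2J\sum_\ell\mathrm Ef_\ell\ge1,$$

and $e_n^{\rm non}\ge1/2$.

*An adaptive procedure.* We show that $e_N^{\rm ad}\le7/J$. For $J=1$ the zero function suffices. Assume $J\ge2$. Then $A^J\le N$ and $d_\ell\le4n/A^\ell$.

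Fix any output $L$. Let $\bar m_v=\int_{I_v}L$. For an edge $e$ leaving a vertex $v$ of depth $\ell$, let $m_e(j)$ be the average of $L\chi_e$ over block $j$ of $I_v$, and put $\theta_e=d_\ell^{-1}\sum_jm_e(j)^2$. By Bessel's inequality, the $\theta_e$ for the edges leaving $v$ sum to at most $1$. Moreover,

$$g_L(x)=\frac1J\sum_{\ell=0}^{J-1}\Big(\bar m_{v_\ell}+\frac1{d_\ell}\sum_j\sigma_\ell(j)m_{e_\ell}(j)\Big). \tag{15}$$

In the first stage, repeat the following $R$ times for every interval $I_v$: choose a block uniformly, and draw two independent uniform points $\xi,\xi'$ in it. Estimate $\bar m_v$ by averaging $L(\xi)$. Estimate each $\theta_e$ by averaging $L(\xi)\chi_e(\xi)L(\xi')\chi_e(\xi')$. There are at most $2N/A$ intervals, so this stage uses at most $4RN/A\le N/2$ samples.

Mark the edges whose estimate of $\theta_e$ exceeds $2J^{-2}$. If more than $J^2$ marked edges leave some vertex, stop and return zero. Otherwise, *select* every vertex of depth less than $J$ whose path from the root contains a marked edge. At most $J^3A^{\ell-1}$ vertices of depth $\ell$ are selected.

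In the second stage, draw $R$ fresh uniform points in every block of every selected vertex. Estimate $m_e(j)$ by the sample mean of $L\chi_e$ for all edges leaving these vertices. This uses at most

$$\sum_\ell J^3A^{\ell-1}d_\ell R\le\frac{4J^4Rn}A\le\frac N2$$

samples. Return (15) with the estimates substituted, taking $m_e=0$ for edges that leave unselected vertices.

There are at most $3N+4JAn\le7N^4$ estimates. Each is unbiased and averages $R$ independent variables in $[-1,1]$, conditionally on the first stage where appropriate. By Hoeffding's inequality, the probability that any estimate errs by more than $J^{-2}$ is at most

$$14N^4\exp\big(-R/(2J^4)\big)\le14N^{-6}\le1/J.$$

On that event the uniform error is at most $3$.

Outside that event, marked edges have $\theta_e>J^{-2}$, so the procedure does not stop early. Unmarked edges have $\theta_e\le3J^{-2}$. Consider the errors in the sum in (15) for any $x$:

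- Each edge before the first marked edge, or every edge if none is marked, contributes at most $\sqrt{\theta_e}\le\sqrt3/J$.
- The first marked edge contributes at most $1$.
- Each later edge leaves a selected vertex and contributes at most $J^{-2}$.
- Each $\bar m_{v_\ell}$ contributes at most $J^{-2}$.

The total is at most $4$, so the uniform error is at most $4/J$. Altogether, $e_N^{\rm ad}\le7/J\le C\log K/\log N$. □

## 6 EXAMPLE: NORMAL SMOOTHING AND REGRESSION MODELS

Let $\varphi(z,\sigma,\cdot)$ be the normal density on $\mathbb R^d$ with mean $z$ and covariance $\sigma^2I$. The algorithm of Maggiar et al. (2018) minimizes the smoothed output $\int L_0(\xi)\varphi(z,\sigma,\xi)\,\mathrm d\xi$ over $z$ in a compact set. Suppose that $|L_0(\xi)|\le\psi(\xi)=a\exp(b\|\xi\|_2)$ for known constants $a,b>0$. The objective has the form (1) with $L=L_0/\psi$ and $k_z=\psi\,\varphi(z,\sigma,\cdot)$. Assumption 1 holds by dominated convergence.

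Feng et al. (2018) also consider fitting a quadratic model $m_y$, with coefficients $y$ in a compact set, by minimizing

$$\int\big(m_y(\xi-z)-L_0(\xi)\big)^2\varphi(z,\sigma,\xi)\,\mathrm d\xi$$

over $y$. After expanding the square, the first term is known and the last does not depend on $y$. The cross term has the form (1) with $x=(y,z)$ and

$$k_x(\xi)=-2m_y(\xi-z)\,\psi(\xi)\,\varphi(z,\sigma,\xi).$$

This kernel also satisfies Assumption 1.

Let $\Phi$ be any non-empty family of normal densities. By Corollary 1, each of the two integrals has an SAA based on one fixed finite mixture from $\Phi$ whose worst-case uniform error is within a factor $C\log^{7/2}N$ of the best adaptive error. The comparison includes every rule for updating means and variances within $\Phi$ and every way of recycling old samples, such as mixture likelihood ratios. It holds at each budget $N\ge8$, and $C$ does not depend on the dimension, the smoothing scale, or the size of the feasible set.

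## 7 CONCLUSION

For parametric integrals that are linear in a bounded output, with a compact $L_1$-continuous family of kernels, a fixed mixture with suitable weights attains the adaptive minimax uniform error up to logarithmic factors. Under unrestricted sampling, the largest gain against a nonadaptive method with $K$ times the budget has order $\log N/\log K$ for $\log^6N\le K\le N$.

These are worst-case statements about approximating the whole function. Adaptation may gain much more for a particular output, or when only a minimizer is wanted. Several questions remain open. For equal budgets and unrestricted sampling, our bounds place the largest gain between orders $\log N/\log\log N$ and $\log^2N$. For restricted classes of densities, we do not know whether the square in Corollary 1(ii) is necessary. We have also not addressed efficient computation of the weights, or integrands that depend nonlinearly on the output.

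## REFERENCES

Artstein, S., V. Milman, S. Szarek, and N. Tomczak-Jaegermann. 2004. "On Convexified Packing and Entropy Duality". *Geometric and Functional Analysis* 14(5):1134–1141.

Beh, J., and J. Morio. 2026. "Optimal Importance Sampling Densities for Estimating Several Expectations at Once". arXiv:2611.20831.

Bourgain, J., A. Pajor, S. J. Szarek, and N. Tomczak-Jaegermann. 1989. "On the Duality Problem for Entropy Numbers of Operators". In *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 1376, 50–63. Springer.

Cornuet, J.-M., J.-M. Marin, A. Mira, and C. P. Robert. 2012. "Adaptive Multiple Importance Sampling". *Scandinavian Journal of Statistics* 39:798–812.

Cover, T. M., and J. A. Thomas. 2006. *Elements of Information Theory*. 2nd ed. John Wiley & Sons.

Delyon, B., and F. Portier. 2018. "Asymptotic Optimality of Adaptive Importance Sampling". In *Advances in Neural Information Processing Systems 31*.

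Feng, M. B., A. Maggiar, J. Staum, and A. Wächter. 2018. "Uniform Convergence of Sample Average Approximation with Adaptive Multiple Importance Sampling". In *Proceedings of the 2018 Winter Simulation Conference*. IEEE.

Gal, S., and C. A. Micchelli. 1980. "Optimal Sequential and Non-Sequential Procedures for Evaluating a Functional". *Applicable Analysis* 10:105–120.

Heinrich, S. 2024. "Randomized Complexity of Parametric Integration and the Role of Adaption I. Finite Dimensional Case". *Journal of Complexity* 81:101821.

Heinrich, S., and E. Sindambiwe. 1999. "Monte Carlo Complexity of Parametric Integration". *Journal of Complexity* 15(3):317–341.

Hu, L., C. Peale, and O. Reingold. 2022. "Metric Entropy Duality and the Sample Complexity of Outcome Indistinguishability". In *Proceedings of the 33rd International Conference on Algorithmic Learning Theory*.

Krieg, D., E. Novak, and M. Ullrich. 2024. "On the Power of Adaption and Randomization". arXiv:2406.07108.

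Ledoux, M., and M. Talagrand. 1991. *Probability in Banach Spaces*. Springer.

Maggiar, A., A. Wächter, I. S. Dolinskaya, and J. Staum. 2018. "A Derivative-Free Trust-Region Algorithm for the Optimization of Functions Smoothed via Gaussian Convolution Using Adaptive Multiple Importance Sampling". *SIAM Journal on Optimization* 28(2):1478–1507.

Maiti, A., Y. Xu, and K. Jamieson. 2026. "On the Power of Adaptivity for ε-Best Arm Identification in Linear Bandits". arXiv:2605.15663.

Marin, J.-M., P. Pudlo, and M. Sedki. 2019. "Consistency of Adaptive Importance Sampling and Recycling Schemes". *Bernoulli* 25(3):1977–1998.

Novak, E. 1996. "On the Power of Adaption". *Journal of Complexity* 12(3):199–237.

Ossiander, M. 1987. "A Central Limit Theorem under Metric Entropy with $L_2$ Bracketing". *The Annals of Probability* 15(3):897–919.

Rubinstein, R. Y., and A. Shapiro. 1993. *Discrete Event Systems: Sensitivity Analysis and Stochastic Optimization by the Score Function Method*. John Wiley & Sons.

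Zhang, W., and Y. Li. 2024. "Uniform Exponential Convergence of SAA with AMIS and Asymptotics of Its Optimal Value". arXiv:2409.18818.
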